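# A Nested Regret Approach to the Communication Cost of Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization by $k$ sites that communicate through a coordinator, with one site active in each of $T$ rounds. Silent sites suffer regret of order $\sqrt{kT}$, while communicating in every round gives order $\sqrt T$. We determine, up to a factor $O(\log^3T)$, how many messages are needed for each regret $R$ between these extremes. For $1$-Lipschitz, $\beta$-smooth convex losses on the unit ball of $\mathbb R^d$, chosen by an oblivious adversary, the answer is

$$\min\Big\{T,\ \sqrt{dkT},\ \sqrt{kT}+\frac{\beta kT}{R}\Big\}.$$

In particular, $\tilde O(\sqrt{dkT})$ messages give dimension-free regret $O(\sqrt T)$ without any smoothness. The protocol builds on the nested online learning scheme developed for iterative learning control.

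## 1 Introduction

Suppose that a prediction service runs on $k$ machines, for instance a ranking model replicated over data centers. We have in mind situations where (i) each request reaches one machine, which must answer it, (ii) only that machine sees the resulting loss function, and (iii) neither the losses nor their routing follow a statistical model. The machines would like to perform as well as a single learner that sees everything, while sending few messages.

Two solutions are immediate. Separate copies of online gradient descent send nothing and have regret $O(\sqrt{kT})$. A shared copy has regret $O(\sqrt T)$ and sends $O(T)$ messages. Mini-batching does not interpolate between them. Synchronizing every $b$ rounds gives regret $O(\sqrt{bT})$ for $O(kT/b)$ messages, so it beats silence only at linear cost. Kanade, Liu and Radunović [11] introduced this model for finitely many experts and asked for the explicit trade-off. We determine it for online convex optimization (OCO). The quantity of interest is

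$$\boxed{\begin{array}{c}\textbf{Message Complexity}\\[2pt] M^\star(R)=\inf\{M:\text{ some protocol has, on every input, expected regret}\le R\\ \text{and at most }M\text{ messages in expectation}\}\end{array}}$$

Our main result gives $M^\star(R)$ up to logarithmic factors, jointly in $k$, $T$, $R$, the dimension and the smoothness. On the unit ball it reads as follows.

| Losses | Messages for regret $R$, where $\sqrt T\lesssim R\lesssim\sqrt{kT}$ |
|---|---|
| linear | $\tilde\Theta(\sqrt{kT})$ |
| $\beta$-smooth and convex | $\tilde\Theta(\min\{T,\sqrt{dkT},\sqrt{kT}+\beta kT/R\})$ |
| convex | $\tilde\Theta(\min\{T,\sqrt{dkT}\})$ |

These three classes have the same centralized minimax regret, but communication separates them. For general convex losses there is a threshold. Below it, messages improve the regret by at most a constant factor, and a polylogarithmic factor above it they give the centralized rate. For smooth losses in high dimension there is a gradual trade-off.

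We start from the *nested OCO* scheme of Agarwal, Hazan, Majumdar and Singh [2]. An outer learner fixes a plan for each episode and is updated with the episode's summed gradient. An inner learner, restarted in each episode, adds corrections. The two regrets add. We nest this scheme logarithmically many times and run a single, randomly chosen, inner level. The inner regret is then negative enough to pay for the staleness of the plan, with a surplus that we use to limit communication.

**Paper structure.** Section 2 defines the model, and Section 3 states the protocol and the main theorem. Section 4 analyzes the nested learners and outlines the upper bound. Section 5 proves the lower bound. The Appendix completes the proof of the upper bound.

### 1.1 Related Work

Three features distinguish our setting from most work on distributed learning.

1. An adversary chooses both the losses and the order of activation.
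2. The sites predict, so information must travel in both directions.
3. We count all messages, and their timing may depend on the data.

**Distributed Experts.** The closest work is [11]. For $n$ experts, $T\ge2k^{2.3}$ and $\delta\in(0,1/5)$, it obtains regret $O(\log n\sqrt{k^{5(1+\delta)/6}T})$ with $O(T/k^\delta)$ messages. It names as a difficult problem beating regret $\sqrt{kT}$ with $T^{1-\Omega(1)}f(k)$ messages. Its algorithm offsets stale play with gains made in randomly chosen, fully synchronized blocks, an idea that we use as well. The works [10, 18] study a different model, in which each round's loss is spread over the servers.

**Distributed OCO.** Asynchronous activations with convex losses are studied in [6, 8], where feedback is transmitted in every round. For a fixed synchronization schedule and first-order feedback, [14] finds no worst-case benefit from collaboration. We know of no published protocol for convex losses in our model that attains the centralized regret with $o(T)$ messages.

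**Lazy OCO.** A centralized learner can attain regret $\tilde O(\sqrt T)$ with $\tilde O(\sqrt{dT})$ changes of decision [3], improving on [17]. Broadcasting these changes would cost $\tilde O(k\sqrt{dT})$ messages, and the learner would still have to receive all $T$ losses.

**Techniques.** Sampling one term of a telescoping sum is the debiasing device of [16]. Our monitors adapt the randomized counters of [9]. Playing within the Dikin ellipsoid of a regularized leader follows [1]. Regularized Gibbs measures appear in [3], and the progress made by a nearly central cut is the principle behind center-of-gravity methods [4].

## 2 Problem Setting

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms. Throughout, $2\le k\le T$ and

$$L=\log_2T,\qquad \varepsilon=2^{-14},\qquad \varepsilon_j=2^{-j}\varepsilon .$$

The notation $O(\cdot)$ hides only absolute constants, which we do not optimize.

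### 2.2 Basic Definitions

Let $\mathcal K$ be a convex body contained in the unit ball of $\mathbb R^d$.

**Definition 2.1 (Distributed OCO).** An adversary fixes in advance sites $s_1,\dots,s_T\in\{1,\dots,k\}$ and losses $f_1,\dots,f_T$. In round $t$:

- Site $s_t$ learns that it is active and plays $x_t\in\mathcal K$.
- Site $s_t$, and no other node, observes $f_t$.
- Messages may be exchanged before and after the play. A message travels between the coordinator and one site, so a broadcast costs $k$.

The regret is $\sum_tf_t(x_t)-\min_{u\in\mathcal K}\sum_tf_t(u)$.

As in [11], delivery is immediate and all nodes know $T$ and the current round. Local computation is not charged. Our protocols use private randomness and messages of $O(d^2)$ numbers. The lower bound allows shared randomness and messages of any size.

**Assumption 2.2.** Each $f_t:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, and has a $\beta$-Lipschitz gradient. We allow $\beta=\infty$, which imposes no differentiability.

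### 2.3 Plans and Corrections

Our protocol runs in episodes. In an episode all sites share a **plan** $\bar x$, a positive definite matrix $P$ and a **temperature** $\lambda>0$. They play $x_t=\bar x+Py_t$, where $y_t$ is a **correction**. The active site selects $g_t\in\partial f_t(\bar x)$ by a fixed rule and defines

$$\ell_t(x)=f_t(\bar x)+\langle g_t,x-\bar x\rangle,\qquad D_t=f_t-\ell_t\ge0,\qquad z_t=-Pg_t/\lambda .$$

Then

$$f_t(x_t)=\ell_t(\bar x)-\lambda\langle z_t,y_t\rangle+D_t(x_t).\tag{2.1}$$

The three terms are the loss of the outer learner, the loss of the inner learners, and the error of linearization. Because we linearize at the plan, $z_t$ does not depend on the episode's corrections.

## 3 Main Algorithm and Result

**Theorem 3.1.** *Let $\mathcal K$ be the unit ball, let $\beta\in[0,\infty]$, and let $16\sqrt T\le R\le\frac14\sqrt{kT}$. Put*

$$\Phi=\min\Big\{T,\ \sqrt{dkT},\ \sqrt{kT}+\frac{\beta kT}{R}\Big\}.$$

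*Then, for losses satisfying Assumption 2.2,*

$$\Phi/70\ \le\ M^\star(R)\ \le\ O(\Phi\log^3T).$$

Up to constant factors in $R$, this is the whole range of interest. Gradient descent gives regret $3\sqrt{kT}$ with no messages and $3\sqrt T$ with $3T$ messages, and regret $o(\sqrt T)$ is impossible [7]. Theorem A.1 lists the parameters and extends the upper bound to other domains.

The outer learner keeps a convex surrogate $F$ for the cumulative loss. With $\Psi(x)=F(x)+\|x\|^2/(2\eta)$, it uses one of two planners.

**Barrier planner (smooth losses).** Let $B$ be a $\nu$-self-concordant barrier for $\mathcal K$ with $\min B=0$. Set

$$\bar x=\arg\min(\Psi+\lambda B),\qquad P=\big(\nabla^2B(\bar x)+\mathrm{Id}/(\eta\lambda)\big)^{-1/2}.$$

For the ball we take $B(x)=-\ln(1-\|x\|^2)$, which has $\nu=1$. Sites can compute $P$ from $\bar x$ and $\lambda$, so messages have only $O(d)$ numbers.

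**Gibbs planner (arbitrary convex losses).** Let $\mu$ have density proportional to $e^{-\Psi/\lambda}$ on $\mathcal K$. Let $\bar x$ be its mean and $P^2$ its covariance. This planner also receives random *cuts*. In round $t$, the active site finds a maximizer $v_t$ of $D_t$ over

$$\mathcal E=\{\bar x+Py:\|y\|\le1/16\}$$

and a subgradient $w_t\in\partial D_t(v_t)$, again by fixed rules. With probability $p_t=D_t(v_t)/\lambda$ it sends the cut

$$h(x)=p_t^{-1}\max\{0,\ D_t(v_t)+\langle w_t,x-v_t\rangle\}.\tag{3.1}$$

> **Algorithm 1: Nested distributed OCO**
>
> **Parameters:** $\eta,\lambda_1,\gamma,b,m$. Set $F_1=0$.
>
> For episodes $i=1,2,\dots$:
> 1. **Plan.** Compute $\bar x_i,P_i$ from $(F_i,\lambda_i)$ and broadcast them with $\lambda_i$.
> 2. **Rollout.** Run Algorithm 2 with $\alpha_i=\sqrt{\eta/\lambda_i}$, playing $x_t=\bar x_i+P_iy_t$. Request a stop when a cut is sent or $t=T$. Receive $Z_i$ and $X_i$.
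> 3. Let $h_i$ be the cut and $\chi_i=1$ if one was sent. Otherwise let $h_i=0$ and $\chi_i=0$.
> 4. **Update.** Set $F_{i+1}=F_i+\sum_{t\in\text{episode }i}\ell_t+h_i$ and $\lambda_{i+1}=\lambda_i\big(1+\gamma(X_i+\chi_i)\big)$.

The vector $Z_i=\sum_tz_t$ determines $\sum_t\ell_t$ up to an additive constant, which neither planner needs.

The rollout has levels $j=0,\dots,J$, where $b=2^J$. Each level splits the episode into consecutive **segments** and refines the previous level. Level $0$ has one segment, the episode itself.

After each round, a **monitor** estimates the sum of the $z_t$ over the open level-$j$ segment. It raises an **alarm** if the estimate has norm at least $\frac34\varepsilon_j$. For $j\ge1$, let $W_{j,t}$ be the sum of the vectors $z$ over the level-$j$ segments that closed before round $t$ and lie in the current level-$(j-1)$ segment. Put $a_j=8(1+j/J)$.

> **Algorithm 2: Nested rollout**
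>
> **Parameters:** $\alpha$, $b=2^J$, and an integer $m\ge1$.
> 1. Draw a level $I$ with $\Pr(I=j)=2^{-j}$ for $1\le j\le J$, and $I=0$ otherwise.
> 2. In each round $t$:
>    - Output $y_t=2^Ia_IW_{I,t}$. Output $0$ instead if $I=0$ or if this vector has norm above $2^{-9}$.
>    - Observe $z_t$ and update the monitors.
>    - For $j=0,\dots,J$, close the level-$j$ segment if it raised an alarm, if its length is $2^{-j}b$, or if the level-$(j-1)$ segment has just closed. A stop request closes level $0$.
> 3. When level $0$ closes, return $Z=\sum_tz_t$ and a count $X$. If $2^I\le m$, then $X$ is the number of alarms at levels $0,\dots,I$, capped at $m$. Otherwise $X$ is the number of alarms at level $0$.

Only levels $0,\dots,I$ affect the output, so only they are executed. The others are defined for the analysis. Appendix A.3 describes the monitors and the messages.

## 4 Algorithm and Analysis

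### 4.1 Nested OCO with a Random Level

The vector $a_jW_{j,t}$ is the iterate of a gradient learner whose rounds are level-$j$ segments and whose episodes are level-$(j-1)$ segments. Algorithm 2 plays an unbiased estimate of the sum of these iterates. Fine levels are expensive to run and are chosen rarely.

Call a level-$j$ estimate **accurate** if its error has norm at most $\varepsilon_j/4$. The segments do not depend on $I$. We write $\mathbb E_I$ for expectation over $I$ with the vectors and segments fixed.

**Theorem 4.1.** *Suppose that $\|z_t\|\le\alpha\le\varepsilon$, that $1\le J\le L$, and that all estimates are accurate. Let $\tau$ be the length of the episode and let $0\le\kappa\le2^{-12}/(bL)$. Then $\|Z\|\le2\varepsilon$ and*

$$\mathbb E_I\sum_t\big(\langle z_t,y_t\rangle-\kappa\|y_t\|^2\big)\ \ge\ 4\|Z\|^2-12\alpha^2\tau+\frac{\mathbb E_IX}{2^{30}Lm}.$$

*Proof.* For a segment $S$ let $Z_S=\sum_{t\in S}z_t$. Let $Q_j$ be the sum of $\|Z_S\|^2$ over the level-$j$ segments, and let $Q=\sum_{j=0}^JQ_j$. Then $Q_0=\|Z\|^2$. Level-$J$ segments are single rounds, so $Q_J\le\alpha^2\tau$.

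Accuracy has two consequences at level $j$. A segment that remains open after a round has a partial sum of norm at most $\varepsilon_j$. A segment that raises an alarm has $\|Z_S\|\ge\varepsilon_j/2$.

The first gives $\|Z\|\le\varepsilon+\alpha\le2\varepsilon$ and $\|W_{j,t}\|\le\varepsilon_{j-1}$. Hence $\|2^ja_jW_{j,t}\|\le32\varepsilon=2^{-9}$, and the norm safeguard in Algorithm 2 is never used.

*Linear term.* If a level-$(j-1)$ segment $S$ has children $S_1,\dots,S_n$ at level $j$, then

$$\sum_{t\in S}\langle z_t,W_{j,t}\rangle=\sum_{c'<c}\langle Z_{S_c},Z_{S_{c'}}\rangle=\tfrac12\Big(\|Z_S\|^2-\sum_c\|Z_{S_c}\|^2\Big).$$

Summing over segments, and then by parts over levels,

$$\begin{aligned}\mathbb E_I\sum_t\langle z_t,y_t\rangle&=\sum_{j=1}^J\frac{a_j}2(Q_{j-1}-Q_j)=4Q_0+\frac4JQ-\Big(8+\frac4J\Big)Q_J\\&\ge4\|Z\|^2+\frac{4Q}L-12\alpha^2\tau .\end{aligned}\tag{4.1}$$

*Quadratic term.* We claim that $\|W_{j,t}\|^2\le16\sum_c\|Z_{S_c}\|^2$ for all $t\in S$. If some child raised an alarm, its sum has norm at least $\varepsilon_{j-1}/4$, and the claim follows. Otherwise every child but the last has length $2^{-j}b$. Since $|S|\le2^{1-j}b$, there are then at most two children, so $W_{j,t}\in\{0,Z_{S_1}\}$ and the claim holds again. Using $a_j\le16$ and the bound on $|S|$,

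$$\kappa\,\mathbb E_I\sum_t\|y_t\|^2=\kappa\sum_{j=1}^J2^ja_j^2\sum_t\|W_{j,t}\|^2\le2^{13}\kappa bQ\le\frac{2Q}L .\tag{4.2}$$

*Alarms.* Level $j$ has at most $4Q_j/\varepsilon_j^2$ alarms. They contribute to $X$ only if $2^j\le m$ and $I\ge j$, and $\Pr(I\ge j)\le2^{1-j}$. Therefore

$$\mathbb E_IX\le\sum_{j:\,2^j\le m}2^{1-j}\,\frac{4^{j+1}Q_j}{\varepsilon^2}\le2^{31}mQ .\tag{4.3}$$

Subtract (4.2) from (4.1), and bound the remaining $2Q/L$ from below by (4.3). ∎

### 4.2 Proof Sketch for the Upper Bound in Theorem 3.1

Holding the plan fixed for an episode costs the outer learner at most $4\lambda\|Z\|^2$. By (2.1) and Theorem 4.1, the inner learners recover this amount at a price of $12\lambda\alpha^2=12\eta$ per round. This is the order of the price that centralized gradient descent pays.

The linearization error is handled in one of two ways. For smooth losses it is at most $\lambda\kappa\|y_t\|^2$ with $\kappa=\beta\eta/2$. Theorem 4.1 absorbs it if episodes last at most about $1/(\beta\eta)$ rounds, which accounts for the term $\beta kT/R$. For nonsmooth losses it is at most $\lambda p_t/32$. A cut raises the outer learner's potential by $\lambda/16$, so the cuts pay for the error twice over.

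Each alarm costs about $k$ messages, and an adversary can provoke many alarms. However, each counted alarm also leaves a surplus of about $\lambda/m$, and each cut leaves one of order $\lambda$. We spend these on raising $\lambda$. Doubling $\lambda$ costs about $\nu\lambda$ in regret, with $\nu=d$ for the Gibbs planner, so it takes about $\nu m$ alarms. After logarithmically many doublings the vectors $z_t$ are too short to raise any.

Levels with $2^I>m$ communicate in every round, but are drawn with probability $O(1/m)$. Balancing $\nu km$ against $T/m$ gives $\sqrt{\nu kT}$.

## 5 Lower Bound

*Proof of the lower bound in Theorem 3.1.* Set

$$w=\min\Big\{d,\ \frac Tk,\ \max\Big\{1,\frac{\beta^2kT}{4R^2}\Big\}\Big\},\quad d'=\lfloor w\rfloor,\quad\rho=\frac1{\sqrt{d'}},\quad a=\frac{4R}{\sqrt{kT}}\le1 .$$

Let $\phi(0)=0$, and let $\phi'$ equal $-1$ on $(-\infty,\rho]$, rise linearly to $0$ on $[\rho,3\rho]$, and vanish afterwards. Then $\phi$ is convex, $\phi\ge-2\rho$, and $\phi(s)+\phi(-s)\ge0$.

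Assign $n=\lfloor T/(kd')\rfloor\ge T/(2kd')$ blocks of $k$ consecutive rounds to each coordinate $j\le d'$. Every site is active once in each block. Each block has an independent uniform sign $\sigma$, and all its rounds have the loss $x\mapsto a\phi(\sigma x_j)$. Leftover rounds have zero loss.

These losses are $1$-Lipschitz. If $d'\ge2$, their smoothness constant is $a/(2\rho)\le\beta$. If $d'=1$, we use the linear losses $-a\sigma x_1$, which agree with them on the ball.

*The comparator.* Let $S_j$ be the sum of the signs of coordinate $j$, and take $u_j=\rho\,\mathrm{sign}(S_j)$ for $j\le d'$, with all other coordinates zero. Then $\|u\|\le1$. Khintchine's inequality gives $\mathbb E|S_j|\ge\sqrt{n/2}$. The expected total loss of $u$ is therefore at most

$$-a\rho kd'\sqrt{n/2}\le-\tfrac a2\sqrt{kT}=-2R .$$

*The protocol.* Fix a block, a site, all random bits of the protocol and all earlier signs. Compare the two values of the block's sign.

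Suppose that under both values the site receives no message between the start of the block and its play. Then it plays the same point under both, and its average loss is nonnegative. Otherwise it receives on average at least half a message during the block, and its average loss is at least $-2a\rho$.

It follows that a protocol with at most $M$ expected messages has expected total loss at least $-4a\rho M$. A regret guarantee of $R$ forces $R\ge2R-4a\rho M$, that is,

$$M\ge\tfrac1{16}\sqrt{d'kT}.$$

Since $d'\ge w/2$ and $\sqrt{wkT}\ge\Phi/3$, we get $M\ge\Phi/70$. ∎

For $d'=d\le T/k$, these losses are linear on the cube $[-\rho,\rho]^d$, which contains $u$. Linear losses on that cube therefore need $\Omega(\sqrt{dkT})$ messages. In particular, the dependence on $\nu$ in Theorem A.1 cannot be removed.

## 6 Conclusion

We have determined the message complexity of distributed OCO on the ball, in every dimension and for every smoothness, up to a factor $O(\log^3T)$. The upper bound combines a slowly changing plan with nested corrections whose gains pay for both staleness and communication.

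Several questions remain. Our guarantees hold in expectation against an oblivious adversary, and we do not know the correct power of the logarithm. The Gibbs planner uses exact moments and maximizes a convex function over an ellipsoid, so we claim no bound on its running time. It would be useful to attain $\tilde O(\sqrt{dkT})$ messages with a few subgradient evaluations per round.

## References

[1] J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.

[2] N. Agarwal, E. Hazan, A. Majumdar, K. Singh. A regret minimization approach to iterative learning control. arXiv:2102.13478, 2021.

[3] N. Agarwal, S. Kale, K. Singh, A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv preprint, 2023.

[4] D. Bertsimas, S. Vempala. Solving convex programs by random walks. Journal of the ACM, 2004.

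[5] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis, 1976.

[6] N. Cesa-Bianchi, T. Cesari, C. Monteleoni. Cooperative online learning: Keeping your neighbors updated. ALT, 2020.

[7] E. Hazan. Introduction to online convex optimization. Foundations and Trends in Optimization, 2016.

[8] D. van der Hoeven, H. Hadiji, T. van Erven. Distributed online learning for joint regret with communication constraints. ALT, 2022.

[9] Z. Huang, K. Yi, Q. Zhang. Randomized algorithms for tracking distributed count, frequencies, and ranks. PODS, 2012.

[10] Z. Jia, Q. Pang, T. Tran, D. Woodruff, Z. Zhang, W. Zheng. Communication bounds for the distributed experts problem. NeurIPS, 2024.

[11] V. Kanade, Z. Liu, B. Radunović. Distributed non-stochastic experts. NIPS, 2012. arXiv:1211.3212.

[12] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

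[13] Y. Nesterov, A. Nemirovskii. Interior-Point Polynomial Algorithms in Convex Programming. SIAM, 1994.

[14] K. K. Patel, L. Wang, A. Saha, N. Srebro. Federated online and bandit convex optimization. ICML, 2023.

[15] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

[16] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[17] U. Sherman, T. Koren. Lazy OCO: Online convex optimization on a switching budget. COLT, 2021.

[18] D. Woodruff, S. Zhou. Better bounds for the distributed experts problem. arXiv:2603.09168, 2026.

## A Main Theorem and Proof

**Theorem A.1.** *Let $\mathcal K$ be a convex body in the unit ball and let $R\ge16\sqrt T$. Under Assumption 2.2, expected regret at most $R$ is attainable with an expected number of messages that is*

- *(a) $O\big((\sqrt{\nu kT}+\beta kT/R)L^3\big)$, if $\beta<\infty$ and $\mathcal K$ has a $\nu$-self-concordant barrier;*
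- *(b) $O(\sqrt{dkT}\,L^3)$, for every $\beta\in[0,\infty]$.*

Together with centralized gradient descent, this gives the upper bound in Theorem 3.1.

Put $r=R/16\ge\sqrt T$ and $\eta=1/r$. For (a), use the barrier planner and set $\kappa=\beta\eta/2$. For (b), use the Gibbs planner and set $\nu=d$ and $\kappa=0$. In both cases take

$$\lambda_1=\frac r{\nu L},\qquad m=\Big\lfloor\frac1L\sqrt{\frac T{\nu k}}\Big\rfloor,\qquad\gamma=\frac1{2^{30}\nu L^2m},$$

and let $b$ be the largest power of two not exceeding $\min\{km,\ 2^{-12}/(\kappa L)\}$.

If $m=0$, or $\kappa L>2^{-13}$, or $\alpha_1=\sqrt{\nu L}/r>\varepsilon$, the claimed message bound is $\Omega(T)$ and centralized gradient descent attains it. We exclude these cases. Then $2\le b\le T$, and $\alpha_i\le\varepsilon$ for all $i$ because $\lambda_i$ is nondecreasing.

### A.1 Requisite Definitions

Define the potential of the barrier planner and of the Gibbs planner, respectively, by

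$$V(F,\lambda)=\min_x\big(\Psi(x)+\lambda B(x)\big),\qquad V(F,\lambda)=-\lambda\ln\mathbb E_{x\sim\mathrm{Unif}(\mathcal K)}\,e^{-\Psi(x)/\lambda}.$$

Let $\mathbb E_i$ denote expectation given the history before episode $i$. In statements about episode $i$, sums over $t$ range over its $\tau_i$ rounds. All random choices have finitely many outcomes, so all expectations are finite.

**Lemma A.2.** *Both planners have the following properties.*

1. *$\|P_i\|^2\le\eta\lambda_i$, so that $\|z_t\|\le\alpha_i$. All plays lie in $\mathcal K$. For the Gibbs planner, $p_t\le\alpha_i$.*
2. *If $\|Z_i\|\le2\varepsilon$, then*
$$V(F_{i+1},\lambda_i)-V(F_i,\lambda_i)\ge\sum_t\ell_t(\bar x_i)-4\lambda_i\|Z_i\|^2+\lambda_i\chi_i/16 .$$
3. *$\mathbb E_i\sum_tD_t(x_t)\le\lambda_i\,\mathbb E_i\big[\kappa\sum_t\|y_t\|^2+\chi_i/32\big]$.*
4. *$V(0,\lambda)\ge0$, and $V$ is nondecreasing in $\lambda$. For each $u\in\mathcal K$ there is a distribution $\pi_u$, supported within distance $2/T$ of $u$, such that for all $F$ and $\lambda$,*
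$$V(F,\lambda)\le\mathbb E_{v\sim\pi_u}F(v)+\frac1{2\eta}+\nu L\lambda .$$

**Lemma A.3.** *Suppose that $b\le km$, and that the active sites and the vectors $z_t$, with $\|z_t\|\le\alpha$, are fixed when the episode starts. Algorithm 2 can be implemented with monitor randomness independent of $I$, so that the following hold.*

1. *Given the past at the opening of a segment, each of its estimates is inaccurate with probability at most $2T^{-8}$.*
2. *For any fixed segments and alarms, the expectation over $I$ of the number of messages is*
$$O\Big(kL\,(1+\mathbb E_IX)+\tau\big(kL^2/b+\alpha\sqrt k\,L^{3/2}\big)\Big).$$
*No round uses more than $O(kL)$ messages.*

We prove the theorem first and the two lemmas afterwards.

*Proof of Theorem A.1.* Condition on the history before episode $i$. The adversary is oblivious and subgradients are taken at the plan. Hence $z_t$ and $p_t$ are determined for every round that the episode might contain. Draw the cut coins and the randomness of all monitors in advance. They determine the segments and are independent of $I$.

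**Reduction to accurate monitors.** Consider an idealized run in which each inaccurate estimate is replaced, at no cost, by the true sum. Its segments are still independent of $I$.

An estimate is indexed by a level, an opening round and a current round, so there are at most $T^3$ of them. By Lemma A.3(1), the real and idealized runs coincide except with probability $2T^{-5}$. Their total losses differ by at most $2T$, and each sends $O(T^3)$ messages. Passing to the idealized run thus changes the expected regret by at most $1$ and the expected number of messages by $O(1)$. We analyze this run, in which Theorem 4.1 applies to every episode.

**Regret.** Sum (2.1) over episode $i$ and apply parts 2 and 3 of Lemma A.2:

$$\begin{aligned}\mathbb E_i\sum_tf_t(x_t)\le\mathbb E_i\Big[&V(F_{i+1},\lambda_i)-V(F_i,\lambda_i)+4\lambda_i\|Z_i\|^2-\frac{\lambda_i\chi_i}{32}\\&-\lambda_i\sum_t\big(\langle z_t,y_t\rangle-\kappa\|y_t\|^2\big)\Big].\end{aligned}$$

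By Theorem 4.1 and $\lambda_i\alpha_i^2=\eta$, the right side is at most

$$\mathbb E_i\Big[V(F_{i+1},\lambda_i)-V(F_i,\lambda_i)+12\eta\tau_i-\frac{\lambda_i(X_i+\chi_i)}{2^{30}Lm}\Big].$$

By the choice of $\gamma$, the last fraction equals $\nu L(\lambda_{i+1}-\lambda_i)$. Also $V(F_{i+1},\lambda_i)\le V(F_{i+1},\lambda_{i+1})$. The bounds therefore telescope. If $N$ is the number of episodes, Lemma A.2(4) gives, for every $u\in\mathcal K$,

$$\begin{aligned}\mathbb E\sum_{t=1}^Tf_t(x_t)&\le\mathbb E\big[V(F_{N+1},\lambda_{N+1})-\nu L\lambda_{N+1}\big]+\nu L\lambda_1+12\eta T\\&\le\mathbb E_{v\sim\pi_u}\mathbb E\,F_{N+1}(v)+\frac r2+r+12r .\end{aligned}$$

Fix $v$. The maximum in (3.1), evaluated at $v$, is at most $D_t(v)$, because $D_t$ is convex and nonnegative. The cut is sent with probability $p_t$. Given the past, round $t$ therefore adds at most $\ell_t(v)+D_t(v)=f_t(v)$ to the surrogate in expectation. The same bound holds for the barrier planner, which adds only $\ell_t(v)$. For $v$ in the support of $\pi_u$ we obtain

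$$\mathbb E\,F_{N+1}(v)\le\sum_{t=1}^Tf_t(v)\le\sum_{t=1}^Tf_t(u)+2 .$$

The expected regret of the real run is at most $13.5r+3\le16r=R$.

**Messages.** Let $\lambda^\ast=4T^2\lambda_1$. When $\lambda_i>\lambda^\ast$ we have $\alpha_i<\varepsilon/(2T)$. Every level-$j$ segment then has a sum of norm at most $2^{-j}b\alpha_i<\varepsilon_j/2$, so no alarm occurs. Since $p_t\le\alpha_i$, all such episodes together produce at most one cut in expectation.

In every episode, $\gamma(X_i+\chi_i)\le\gamma(m+1)\le1$. Hence $\lambda_{i+1}\le2\lambda_i$ and $\ln(\lambda_{i+1}/\lambda_i)\ge\gamma(X_i+\chi_i)/2$. Summing over the episodes with $\lambda_i\le\lambda^\ast$ and adding the later cuts,

$$\mathbb E\sum_i(X_i+\chi_i)\le\frac2\gamma\ln(8T^2)+1=O(\nu mL^3).$$

An episode ends through a level-$0$ alarm, a cut, reaching length $b$, or reaching round $T$. In the first case $X_i\ge1$. Thus

$$N\le1+T/b+\sum_i(X_i+\chi_i).$$

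Algorithm 1 adds $O(k)$ messages per episode to those counted in Lemma A.3(2). The expected total is

$$O\Big(\nu kmL^4+\frac{kTL^2}b+T\alpha_1\sqrt k\,L^{3/2}\Big).$$

The first term is at most $\sqrt{\nu kT}L^3$. The third is at most $\sqrt{\nu kT}L^2$, because $\alpha_1\le\sqrt{\nu L/T}$. By the choices of $b$ and $m$, the second is at most

$$\frac{2TL^2}m+2^{13}\kappa kTL^3=O\big((\sqrt{\nu kT}+\kappa kT)L^3\big).$$

Since $\kappa=8\beta/R$ in case (a) and $\kappa=0$ in case (b), the theorem follows. ∎

### A.2 Proof of Lemma A.2

We drop the episode index and write $\ell=\sum_t\ell_t$ and $G=\sum_tg_t$, so that $\|Z\|=\|PG\|/\lambda$.

**Barrier planner.** We use three standard facts [13].

- If $x$ is interior to $\mathcal K$ and $v^\top\nabla^2B(x)v\le1$, then $x+v\in\mathcal K$.
- If $\psi$ is $B$ plus a convex quadratic, and $\delta=\|\nabla^2\psi(x)^{-1/2}\nabla\psi(x)\|\le\frac12$, then $\psi(x)-\min\psi\le-\delta-\ln(1-\delta)\le\delta^2$.
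- If $B(c)=\min B=0$ and $u\in\mathcal K$, then $B\big((1-\frac1T)u+\frac1Tc\big)\le\nu\ln T$.

Part 1 follows from $P^{-2}\succeq\mathrm{Id}/(\eta\lambda)$, from $P^{-2}\succeq\nabla^2B(\bar x)$, and from the first fact.

For part 2, there are no cuts, so $F$ is affine and $\chi=0$. The function $\psi=B+(\Psi+\ell)/\lambda$ has gradient $G/\lambda$ and Hessian $P^{-2}$ at $\bar x$. The second fact, with $\delta=\|Z\|$, gives

$$V(F+\ell,\lambda)=\lambda\min\psi\ge V(F,\lambda)+\ell(\bar x)-\lambda\|Z\|^2 .$$

Part 3 holds because smoothness gives $D_t(x_t)\le\frac\beta2\|Py_t\|^2\le\lambda\kappa\|y_t\|^2$.

The first two claims of part 4 follow from $B\ge0$. For the last, let $\pi_u$ be the point mass at $(1-\frac1T)u+\frac1Tc$ and use the third fact.

**Gibbs planner.** We use the following facts.

- A density proportional to $e^{-\|x\|^2/(2s)}$ times a log-concave function has covariance at most $s\,\mathrm{Id}$ [5].
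- Linear images of log-concave laws are log-concave. A real log-concave variable $\xi$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr(\xi\ge0)\ge1/e$ and $\Pr(|\xi|>s)\le e^{1-s}$ for all $s\ge0$ [12, Section 5].

*Part 1.* Since $F$ is convex, the first fact gives $\|P\|^2\le\eta\lambda$. The function $D_t$ is $2$-Lipschitz and vanishes at $\bar x$, so $p_t\le\|P\|/(8\lambda)\le\alpha$.

Let $v\in\mathcal E$ and $w\ne0$. Applying the second fact to $\langle w,x-\bar x\rangle/\|Pw\|$ gives

$$\mu\{x:\langle w,x-v\rangle\ge0\}\ge\frac1e-\frac1{16}\ge\frac14 .\tag{A.1}$$

If $v$ were outside $\mathcal K$, strict separation would produce such a halfspace of measure zero. Hence $\mathcal E\subseteq\mathcal K$. All plays lie in $\mathcal E$, since $\|y_t\|\le2^{-9}$.

*Part 2.* Let $\sigma=\|Z\|\le\frac18$. For $x\sim\mu$ write $-\langle G,x-\bar x\rangle/\lambda=\sigma\xi$, where $\xi$ is log-concave with mean $0$ and variance $1$. Then

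$$V(F+\ell+h,\lambda)-V(F,\lambda)=\ell(\bar x)-\lambda\ln\mathbb E_\mu\,e^{\sigma\xi-h/\lambda}.$$

Integrating the tail bound gives $\mathbb E|\xi|^n\le e\,n!$, so

$$\mathbb E_\mu\,e^{\sigma\xi}\le1+e\sum_{n\ge2}\sigma^n\le1+4\sigma^2 .$$

Suppose that a cut was sent in round $t$. Then $h\ge0$ everywhere, and $h\ge\lambda$ on $H=\{x:\langle w_t,x-v_t\rangle\ge0\}$. By (A.1),

$$\mathbb E_\mu[e^{\sigma\xi}\mathbf 1_H]\ge\mu(H)-\sigma\,\mathbb E|\xi|\ge\tfrac18 .$$

With or without a cut, we conclude that

$$\mathbb E_\mu\,e^{\sigma\xi-h/\lambda}\le1+4\sigma^2-\frac{1-e^{-1}}8\chi\le1+4\sigma^2-\frac\chi{16}.$$

Part 2 follows from $\ln s\le s-1$.

*Part 3.* The point $\bar x+32Py_t$ lies in $\mathcal E$. By convexity and $D_t(\bar x)=0$,

$$D_t(x_t)\le\tfrac1{32}D_t(\bar x+32Py_t)\le\lambda p_t/32 .$$

Whether round $t$ belongs to the episode is decided before its cut coin is used, and an episode has at most one cut. Hence $\mathbb E_i\sum_tp_t=\mathbb E_i\chi$, which proves the claim.

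*Part 4.* For $F=0$ we have $\Psi\ge0$, so $V\ge0$. In general $V=-\ln\|e^{-\Psi}\|_{1/\lambda}$, where $\|\cdot\|_p$ is the power mean under $\mathrm{Unif}(\mathcal K)$. Power means increase with $p$, so $V$ is nondecreasing in $\lambda$.

Let $\pi_u$ be uniform on $(1-\frac1T)u+\frac1T\mathcal K$, a subset of $\mathcal K$ of relative volume $T^{-d}$. Restricting the integral to this set and applying Jensen's inequality gives $V\le\mathbb E_{\pi_u}\Psi+\lambda d\ln T$. Finally, $\Psi\le F+1/(2\eta)$ on $\mathcal K$. ∎

### A.3 Proof of Lemma A.3

**Monitors.** Put

$$\theta_j=\max\Big\{1,\Big\lfloor\frac{\varepsilon_j}{32\alpha\sqrt{kL}}\Big\rfloor\Big\},\qquad\text{so that}\qquad\frac1{\theta_j}\le\frac{64\,\alpha\sqrt{kL}}{\varepsilon_j}.$$

Within a level-$j$ segment, each site groups its own rounds into consecutive batches of size $\theta_j$. It marks one of the $\theta_j$ positions of each batch, uniformly and independently. It reports $\theta_jz_t$ when the marked position occurs, and reports the exact sum when the batch is complete. The estimate is the sum over completed batches plus the marked reports of unfinished batches.

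If $\theta_j=1$, the estimate is exact. Otherwise fix the opening round and a later round, and define the estimate as if the segment had stayed open. Each site has at most one unfinished batch, and its marked report is unbiased for that batch's partial sum. The error is therefore a sum of at most $k$ independent centered vectors, each of norm at most $c=2\theta_j\alpha$.

Such a sum has norm at least $s$ with probability at most $2\exp(-s^2/(2kc^2))$ [15, Theorem 3.5]. For $s=\varepsilon_j/4$ this is at most $2e^{-8L}\le2T^{-8}$, which proves part 1.

**Modes.** The coordinator announces $I$, and the episode runs in one of two modes.

- In *broadcast mode*, the sites run the monitors of levels $0,\dots,I$ and hold the current correction. The correction changes only when a level-$I$ segment closes. The coordinator then collects that segment's exact sum, and announces the closed levels and the new correction. This takes $O(k)$ messages.
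- In *relay mode*, the active site requests $y_t$ and returns $z_t$, and the coordinator simulates the monitors. This takes three messages per round.

If $2^I>m$, the whole episode uses relay mode. Otherwise it starts in broadcast mode and moves to relay mode once $m$ alarms have occurred at levels $0,\dots,I$. At that point the sites hand over their marks and partial sums, using $O(kL)$ messages. The mode has no effect on the segments or the corrections, and no round uses more than $O(kL)$ messages.

**Counting.** Since $\Pr(2^I>m)\le2/m$, starting in relay mode costs $O(\tau/m)=O(k\tau/b)$ in expectation. A later move to relay mode implies $X=m$. It costs $O(kL)+3b=O(kL+kX)$.

In broadcast mode, each closing of level $I$ is caused by the stop request, by an alarm, or by a segment of some level $j\le I$ reaching length $2^{-j}b$. The number of closings is thus at most

$$1+X+2^{I+1}\tau/b .$$

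Charge $O(kL)$ messages to each closing and to the hand-over. This covers the collection, the announcement and the marked reports of all batches left unfinished. Since $\mathbb E\,2^I\le J+1\le2L$, these charges have expectation

$$O\big(kL(1+\mathbb E_IX)+\tau kL^2/b\big).$$

Completed batches of level $j$ cost at most $2\tau/\theta_j$ messages, and level $j$ is run with probability at most $2^{1-j}$. Their expected cost is at most

$$\sum_{j=0}^J2^{1-j}\,\frac{2\tau}{\theta_j}=O\big(\tau\alpha\sqrt k\,L^{3/2}\big).$$

Adding these contributions proves part 2. ∎
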